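\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[ruled]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Aligned Top-$K$ Sketching Approximates the $2\to4$ Norm in Time $\exp(\widetilde O(n^{1/4}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $2\to4$ norm of a matrix is the basic hypercontractive norm, and its approximation is tied to small-set expansion, quantum separability and robust statistics. For a matrix with $n$ rows and $d$ columns, the fastest known constant-factor algorithms take time exponential in $\min\{\sqrt n,d\}$. This exponent dates from 2012, and Barak, Kothari and Steurer asked in 2017 whether their square-root speedup for quantum separability extends to this norm. We obtain such a speedup. For every real matrix, our deterministic algorithm finds a vector attaining a $1-\varepsilon$ fraction of the norm in time $\mathrm{poly}(n,d)+\exp(\widetilde O(\min\{n^{1/4},\sqrt d\})/\varepsilon^2)$. The design resembles that of the gradient compressor ARC-Top-$K$: when Top-$K$ selection is made from aggregated scores, it is a single linear map and commutes with averaging. We use selections of this kind to build a low-variance sketch of the quartic objective, and we combine the sketch with an entropy argument and the ellipsoid method.
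\end{abstract}

\section{Introduction}
Many questions about high-dimensional data ask for a direction along which the data have heavy tails. For a matrix $A\in\R^{n\times d}$ with rows $a_1,\dots,a_n$, the standard formulation is
\begin{align}
\|A\|_{2\to4}^4=\max_{\|x\|=1}\Big\{f(x):=\sum_{l=1}^n\ip{a_l}{x}^4\Big\}.\label{eq:problem}
\end{align}
If the rows are samples, \eqref{eq:problem} is $n$ times their largest directional fourth moment. If $A$ is a projector, it measures how concentrated a vector in its range can be. For the projector onto the top eigenvectors of a graph, it characterizes small-set expansion~\cite{BBH}.

Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates \eqref{eq:problem} within a constant factor~\cite{BBH}. The question is therefore how far below exhaustive search one can go.

\subsection{Limitations of Existing Approximation Algorithms}
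Searching a net of the sphere takes time exponential in $d$. Barak et al.~\cite{BBH} solved a gap version of \eqref{eq:problem} in time $\exp(O(\sqrt n))$. They showed that a subspace of dimension much larger than $\sqrt n$ always contains a concentrated vector, and they searched smaller subspaces exhaustively. Jeronimo, Wu and Xu~\cite{JWX} recently obtained a multiplicative $(1+\varepsilon)$-approximation in time $\exp(\widetilde O(\sqrt n/\varepsilon))$. When $n\ge d^2$, neither bound improves on the net.

For the related best separable state problem, Barak, Kothari and Steurer~\cite{BKS17} reduced the time from $\exp(O(d))$ to $\exp(\widetilde O(\sqrt d))$. They posed an extension to the $2\to4$ norm as an open question~\cite[Sec.~1.2]{BKS17}. We study it in the following form.

\begin{center}
\colorbox{gray!20}{\parbox{0.94\linewidth}{\textit{\textbf{(Question)} Can the $2\to4$ norm of an \textbf{arbitrary} matrix be approximated in time $\exp(\widetilde O(\sqrt d))$, and can the exponent $\sqrt n$ be lowered by a \textbf{polynomial factor}?}}}
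\end{center}

\begin{table}[t]
\centering
\caption{Logarithm of the running time for fixed accuracy, up to logarithmic factors.}
\label{tab:cmp}
\begin{tabular}{llc}
\toprule
\textbf{Method}&\textbf{Guarantee}&\textbf{Exponent}\\
\midrule
Net search&$1+\varepsilon$&$d$\\
Barak et al.~\cite{BBH}&gap version&$\sqrt n$\\
Jeronimo, Wu, Xu~\cite{JWX}&$1+\varepsilon$&$\min\{\sqrt n,\,d\}$\\
Theorem~\ref{thm:main}&$1+\varepsilon$&$\min\{n^{1/4},\sqrt d\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}
We answer both parts affirmatively. The answer has three components.
\begin{itemize}
\item \textbf{A low-variance sketch of the objective.} From $O(\min\{n^{1/4},\sqrt d\})$ random sign vectors correlated with $x$, we form a matrix $Y$ such that $x^\top Yx$ is unbiased for $f(x)$. Its second moment is polylogarithmic in a suitable averaged sense (Proposition~\ref{prop:est}).
\item \textbf{A rounding procedure that needs no certificates.} Given candidate moments, the procedure either finds a good vector or finds a valid inequality that the moments violate. The inequalities need not have sum-of-squares proofs.
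\item \textbf{A square-root improvement of the exponent.} The resulting deterministic algorithm attains a $1-\varepsilon$ fraction of $\|A\|_{2\to4}$, with no assumption on $A$ (Theorem~\ref{thm:main}). Table~\ref{tab:cmp} compares it with earlier algorithms.
\end{itemize}
Time is measured in arithmetic operations on real numbers, with square roots and symmetric eigendecompositions as primitives. We do not track bit lengths.

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, and $\circ$ for the entrywise product. A \emph{density matrix} is a positive semidefinite (PSD) matrix $S$ of trace one, and $\Ent(S)=-\tr(S\ln S)$. For a multilinear map $F$, $\|F\|_F$ is the Euclidean norm of its coefficient array, and a dot marks an argument left open. A bilinear map $\R^d\times\R^d\to\R^n$ is identified with an $n\times d^2$ matrix.

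\section{Related Works}
\noindent\textbf{Hypercontractive Norms.} The complexity of \eqref{eq:problem} was first studied systematically in~\cite{BBH}. Polynomial-time algorithms achieve polynomially large approximation factors~\cite{HT}. Other algorithms have an additive error measured in a larger norm of $A$~\cite{BBH,BH15,ABH}. To our knowledge, the bound of~\cite{JWX} is the best published one for a $(1+\varepsilon)$-approximation.

\noindent\textbf{Best Separable State.} The algorithm of~\cite{BKS17} has been followed by several simplifications and extensions~\cite{JWX,JWX2,AHR}. These concern a measurement operator of norm at most one. The operator associated with \eqref{eq:problem} is $\sum_l(a_la_l^\top)^{\otimes2}$. Its norm can be $(d+2)/3$ times the optimum, as it is for the matrix in Proposition~\ref{prop:plain}. Applying those results to this operator therefore does not give a multiplicative guarantee.

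\noindent\textbf{Aligned Compression.} Chen et al.~\cite{ARC} observed that Top-$K$ compression, performed separately on each machine, does not commute with averaging. Their compressor ARC-Top-$K$ uses a thin random sketch and aggregated squared magnitudes to choose one index set for all machines. Our design is similar, although we use none of their theorems. In our setting the candidate maximizers $x$ take the place of the machines, and their second-moment matrix supplies the aggregated scores. Treating a top eigenspace separately from a sketched remainder is also the idea behind Hutch++~\cite{Hutch}.

\noindent\textbf{Rounding by Conditioning.} Conditioning until an entropy stops decreasing is a standard tool for rounding and for de Finetti theorems~\cite{BRS,BH13}. Our use of a Hellinger-type distance is closest to~\cite{BKS14}. Using a rounding procedure as a separation oracle is known as round-or-cut~\cite{CFLP}. The new ingredient here is the estimator of Section~\ref{sec:est}.

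\section{Limitations of the Plain Sketch}
\noindent\textbf{Polynomial Sketches.} Our algorithm handles $x$ only through moments. We therefore need a sketch whose outcome probabilities are polynomials in the input. For each $N\ge2$, fix an explicit multiset $\mathcal G_N\subset\{\pm1\}^N$ of size $N^{O(1)}$ whose uniform distribution has unbiased, $4$-wise independent coordinates~\cite{ABI}.

\begin{definition}[Sketch]
Let $u\in\R^N$ with $\|u\|\le1$. An \emph{$s$-sketch} $\hat u$ of $u$ is the average of $s$ independent columns, each equal to $g\in\mathcal G_N$ with probability
\begin{align}
\frac{(1+\ip gu)^2+1-\|u\|^2}{2|\mathcal G_N|}.\label{eq:prob}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sketch}
The numbers \eqref{eq:prob} form a probability distribution, and
\begin{align}
\E\hat u=u,\qquad \operatorname{Cov}(\hat u)=\frac{I-\operatorname{diag}(u\circ u)}s\preceq\frac Is.\label{eq:cov}
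\end{align}
If $\xi,\xi'$ are independent $s$-sketches of $x$ and $F$ is a vector-valued bilinear map, then
\begin{align}
\E\|F(\xi,\xi')\|^2\le{}&\|F(x,x)\|^2+\frac{\|F\|_F^2}{s^2}\nonumber\\
&+\frac{\|F(x,\cdot)\|_F^2+\|F(\cdot,x)\|_F^2}{s}.\label{eq:bilinear}
\end{align}
\end{lemma}
\begin{proof}
Expression \eqref{eq:prob} is nonnegative and equals $(1+\sum_ig_iu_i+\sum_{i<j}g_ig_ju_iu_j)/|\mathcal G_N|$. By $4$-wise independence it sums to one, and it gives $\E g_i=u_i$ and $\E g_ig_j=u_iu_j$ for $i\ne j$. This proves \eqref{eq:cov}. By independence,
\[
\E(\xi\otimes\xi')(\xi\otimes\xi')^\top\preceq(xx^\top+I/s)^{\otimes2}.
\]
Taking the trace against $F^\top F$ gives \eqref{eq:bilinear}.
\end{proof}

\noindent\textbf{Large Variance of the Plain Estimator.} Let $T_A(y_1,\dots,y_4)=\sum_l\prod_{k=1}^4\ip{a_l}{y_k}$. The obvious matrix with $\E\,x^\top Yx=f(x)$ is $Y=T_A(\xi,\xi',\cdot,\cdot)$. In Section~\ref{sec:alg}, the exponent of the running time is $s$ times a second-moment bound for $Y$, up to logarithms. For the obvious choice this product can be as large as $d$.

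\begin{proposition}\label{prop:plain}
There is a matrix $A$ with $\|A\|_{2\to4}=1$ for which $Y=T_A(\xi,\xi',\cdot,\cdot)$ satisfies $\E\|Yx\|^2\ge(d-2)/(9s)$ for every unit $x$.
\end{proposition}
\begin{proof}
Take as rows the vectors $(3|\mathcal G_d|)^{-1/4}g$ for $g\in\mathcal G_d$, and $(2/3)^{1/4}$ times the standard basis vectors. Then $f(x)=\|x\|^4$, so $3Y=\ip{\xi}{\xi'}I+\xi\xi'^\top+\xi'\xi^\top$. The component of $\E[Yx\mid\xi]$ orthogonal to $x$ is $(I-xx^\top)\xi/3$. By \eqref{eq:cov}, its mean squared norm is at least $(d-2)/(9s)$. Jensen's inequality finishes the proof.
\end{proof}

\section{The Aligned Top-$K$ Estimator}\label{sec:est}
We work under the following normalization, which is removed in the proof of Theorem~\ref{thm:main}.
\begin{assumption}\label{asp}
We have $2\le d\le n$ and $\|A\|_{2\to4}\le1$.
\end{assumption}
\noindent Set $s=\lceil\min\{n^{1/4},\sqrt d\}\rceil$ and $L=\lfloor\log_2d\rfloor+1$.

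\noindent\textbf{Estimator Design.} The input is a density matrix $S=\sum_i\lambda_iv_iv_i^\top$, with $v_i$ orthonormal and $\lambda_1\ge\dots\ge\lambda_d$. It represents the aggregated second moment of the unknown unit vector $x$. We make two selections. Both depend only on $S$ and $A$, so they are the same linear maps for every $x$.

\emph{First selection.} For $b=0,\dots,L-1$, let $P_b$ project onto the span of the $v_i$ with $2^b\le i<2^{b+1}$. Thus $P_0+\dots+P_b$ is a Top-$K$ projector for $S$. Since $\lambda_i\le1/i$,
\begin{align}
\operatorname{rank}P_b\le2^b,\qquad P_bSP_b\preceq2^{-b}P_b.\label{eq:block}
\end{align}

\emph{Second selection.} Put $K_b=AP_bA^\top$ and
\begin{align*}
B_{bc}(y,y')&=(AP_by)\circ(AP_cy'),\\
N_{bc}&=B_{bc}B_{bc}^\top=K_b\circ K_c .
\end{align*}
Let $\Pi_{bc}$ project onto the eigenvectors of $N_{bc}$ with eigenvalue greater than $s$. Split $B_{bc}$ into a \emph{head} $H_{bc}=\Pi_{bc}B_{bc}$ and a \emph{remainder} $R_{bc}=(I-\Pi_{bc})B_{bc}$. Cauchy--Schwarz and Assumption~\ref{asp} give
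\begin{align}
\|G_{bc}(y,y')\|\le\|P_by\|\,\|P_cy'\|,\quad G\in\{B,H,R\}.\label{eq:inj}
\end{align}

\emph{Sketches.} By \eqref{eq:inj}, the vector $w(x)=(B_{bc}(x,x))_{b,c}\in\R^{nL^2}$ has norm at most one. Draw independent $s$-sketches $\xi,\xi'$ of $x$ and $\hat w=(\hat w_{bc})_{b,c}$ of $w(x)$. An \emph{outcome} $\omega$ is the list of all $3s$ columns. There are $n^{O(s)}$ outcomes, and the probability $p_\omega(x)$ of each is a polynomial of degree at most $8s$. We write $\E_x$ for the expectation over $\omega$.

\emph{Decomposition.} Substituting $x=\sum_bP_bx$ into $T_A(x,x,x,x)$ gives $L^4$ terms, one for each ordered tuple of four blocks. For each term, sort its blocks as $b_1\le b_2\le b_3\le b_4$. This does not change its value. Abbreviate $G^{ij}=G_{b_ib_j}(y_i,y_j)$ and define the $4$-linear forms
\begin{align*}
T&=\ip{B^{13}}{B^{24}}=\ip{B^{14}}{B^{23}},\\
U&=\ip{H^{13}}{B^{24}}+\ip{R^{13}}{H^{24}},\\
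V&=\ip{H^{14}}{B^{23}}+\ip{R^{14}}{H^{23}}.
\end{align*}
The term in question is $T(x,x,x,x)$. We call the four summands of $U$ and $V$ \emph{head terms}, and we call $C=T-U-V$ the \emph{core}. The core has two representations:
\begin{align}
C=\ip{R^{13}}{R^{24}}-V=\ip{R^{14}}{R^{23}}-U.\label{eq:core}
\end{align}

\emph{Estimators.} We form three kinds of $d\times d$ matrices.
\begin{enumerate}
\item For each core, $Z=C(\xi,\xi',\cdot,\cdot)$.
\item Each head term pairs some $H_{bc}$ with $QB_{b'c'}$, where $Q$ is $I$ or $I-\Pi_{b'c'}$. For this term, define $Z$ by $y^\top Zy'=\ip{H_{bc}(y,y')}{Q\hat w_{b'c'}}$.
\item With $\xi_i=\ip{\xi}{v_i}$ and $\xi'_i=\ip{\xi'}{v_i}$, there is one correction
\[
Z^\circ=2\sum_{i<d}\big(\xi_i\xi'_{i+1}v_iv_{i+1}^\top-\xi_i\xi'_iv_{i+1}v_{i+1}^\top\big).
\]
\end{enumerate}
The estimator $Y=Y_\omega$ is the sum of $(Z+Z^\top)/2$ over all $5L^4+1$ of these matrices.

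We also associate with $S$ the unit vectors
\begin{align}
y_g=\sum_ig_i\sqrt{\lambda_i}\,v_i,\qquad g\in\mathcal G_d.\label{eq:cand}
\end{align}
Let $\val(S)$ be the average of $f(y_g)$ over $g$. By $4$-wise independence,
\begin{align}
\val(S)=3\sum_l(a_l^\top Sa_l)^2-2\sum_i\lambda_i^2f(v_i).\label{eq:val}
\end{align}

\noindent\textbf{Heads and Remainders Are Small in Different Norms.} The next lemma explains the choice of $s$. The Gaussian computation in its proof is standard, see~\cite{BKS14,JWX}.

\begin{lemma}\label{lem:norms}
Under Assumption~\ref{asp}, for all blocks $b,c$ and every core $C$,
\begin{gather*}
R_{bc}R_{bc}^\top\preceq sI,\qquad\|H_{bc}\|_F^2\le s\,2^{\min\{b,c\}},\\
\|C\|_F^2\le9s^22^{b_3}.
\end{gather*}
\end{lemma}
\begin{proof}
The first bound holds by the definition of $\Pi_{bc}$.

Let $\kappa_b=\|K_b\|_4$. Column $l$ of $K_b$ is $AP_ba_l$, so $\kappa_b^4\le\sum_l\|P_ba_l\|^4$. This sum is at most $n$, because $\|a_l\|\le\|A\|_{2\to4}\le1$. If $k=\operatorname{rank}P_b$ and $z\sim\mathcal N(0,P_b)$, then also
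\[
3\sum_l\|P_ba_l\|^4=\E f(z)\le\E\|z\|^4=k^2+2k\le3k^2 .
\]
Since $k\le\min\{2^b,d\}$, we obtain $\kappa_b\le\min\{2^{b/2},s\}$.

The quantity $\|H_{bc}\|_F^2$ is the sum of the eigenvalues of $N_{bc}$ that exceed $s$. Hence
\[
\|H_{bc}\|_F^2\le\frac{\|N_{bc}\|_F^2}{s}\le\frac{\kappa_b^2\kappa_c^2}{s}\le s\,2^{\min\{b,c\}}.
\]

By \eqref{eq:core}, $C$ is a signed sum of three forms $\ip{G(y_i,y_j)}{G'(y_k,y_l)}$. In each of them $GG^\top\preceq N_{b_ib_j}$ and $G'G'^\top\preceq N_{b_kb_l}$, because $\Pi_{bc}$ commutes with $N_{bc}$. The squared Frobenius norm of such a form is
\[
\tr(GG^\top G'G'^\top)\le\tr(N_{b_ib_j}N_{b_kb_l})\le\kappa_{b_1}\kappa_{b_2}\kappa_{b_3}\kappa_{b_4}.
\]
The last step is H\"older's inequality for the sum of the entries of $K_{b_1}\circ\dots\circ K_{b_4}$. Finally, $\kappa_{b_1}\kappa_{b_4}\le s^2$ and $\kappa_{b_2}\kappa_{b_3}\le2^{b_3}$.
\end{proof}

\noindent\textbf{The Estimator Is Unbiased, Has Low Variance, and Can Be Rounded.}

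\begin{proposition}\label{prop:est}
Under Assumption~\ref{asp}, let $S$ be a density matrix and let $M(x)=\E_xY$ for unit $x$.
\begin{enumerate}
\item[(a)] The entries of $M(x)$ are quadratic forms in $x$, and $x^\top M(x)x=f(x)$.
\item[(b)] One can compute in time $n^{O(1)}$ a PSD matrix $\Gamma$ with $\tr(S\Gamma)\le648L^8$ such that, for all unit $x,y$,
\[
\E_x\|Yy\|^2\le x^\top\Gamma x+y^\top\Gamma y .
\]
\item[(c)] $\sum_{i,j}\lambda_i\lambda_j\,v_j^\top M(v_i)v_j\le\val(S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (a).} Each $Z$ is bilinear in $(\xi,\xi')$ or linear in $\hat w$. Its mean is therefore obtained by substituting $x$, $x$ and $w(x)$, and is quadratic in $x$. The five matrices of a tuple contribute $(C+U+V)(x,x,x,x)=T(x,x,x,x)$ to $x^\top M(x)x$. The correction contributes zero. Summing over the tuples gives $f(x)$.

\emph{Part (b).} Define the \emph{weight} of a PSD quadratic form $y^\top\Lambda y$ to be $\tr(S\Lambda)$. On unit vectors, a constant $c\ge0$ is such a form, of weight $c$. Suppose that one argument $y$ of a multilinear map $F$ enters only through $P_by$, and leave all other arguments open. By \eqref{eq:block}, the form $y\mapsto\|F(\dots,y,\dots)\|_F^2$ has weight
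\begin{align}
\sum_i\lambda_i\|F(\dots,v_i,\dots)\|_F^2\le2^{-b}\|F\|_F^2.\label{eq:weight}
\end{align}
In particular, by Lemma~\ref{lem:norms}, the forms $\|H_{bc}(y,\cdot)\|_F^2$ and $\|H_{bc}(\cdot,y)\|_F^2$ have weight at most $s$.

For each $Z$ we now bound $\E_x\|Zy\|^2$ and $\E_x\|Z^\top y\|^2$ by sums of explicit PSD forms, each in $x$ or in $y$.

\emph{Cores.} The vector $y$ occupies a slot $j\in\{3,4\}$ of $C$, and the other slot $l\in\{3,4\}$ is open. Inequality \eqref{eq:bilinear} gives four terms.

In the first term, $x$ occupies slots $1$ and $2$. By \eqref{eq:inj} and \eqref{eq:core}, $|C|\le3$ on unit vectors, so this term is at most $9$.

In the term divided by $s^2$, only slot $j$ is occupied. By \eqref{eq:weight} and Lemma~\ref{lem:norms}, its weight is at most $2^{-b_j}\|C\|_F^2/s^2\le9$, since $b_j\ge b_3$.

In each of the two terms divided by $s$, $x$ occupies a slot $i\in\{1,2\}$ and the other slot $k\in\{1,2\}$ is open. Use the representation in \eqref{eq:core} that contains $\ip{R^{ij}}{R^{kl}}$. With slots $i,j$ occupied, this form is $R_{b_kb_l}^\top$ applied to a vector of norm at most one. Its squared Frobenius norm is at most $s$. The two head terms in the same representation pair slot $i$ with $l$, and slot $k$ with $j$. One of them has the factor $H_{b_ib_l}(x,\cdot)$, and the other has the factor $H_{b_kb_j}(\cdot,y)$. In both, the second factor is a matrix of operator norm at most one, by \eqref{eq:inj}. The whole term is thus at most
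\[
\frac3s\Big(s+\|H_{b_ib_l}(x,\cdot)\|_F^2+\|H_{b_kb_j}(\cdot,y)\|_F^2\Big),
\]
which has total weight at most $9$.

Counting four terms for each of $Z$ and $Z^\top$, a core has total weight at most $72$.

\emph{Head terms.} Here $Zy=H_{bc}(\cdot,y)^\top Q\hat w_{b'c'}$. By \eqref{eq:cov} and \eqref{eq:inj},
\[
\E_x\|Zy\|^2\le1+\|H_{bc}(\cdot,y)\|_F^2/s,
\]
which has weight at most $2$. The same holds for $Z^\top$. The four head terms of a tuple have total weight at most $16$.

\emph{Correction.} In the basis $(v_i)$, $Z^\circ/2$ is a difference of two matrices with at most one nonzero entry in each row and column. Each entry has second moment at most $(1+1/s)^2\le4$. So $\E_x\|Z^\circ y\|^2$ and $\E_x\|Z^{\circ\top}y\|^2$ are each at most $64$.

Let $\Gamma_0$ be the sum of the matrices of all the forms above. Then $\tr(S\Gamma_0)\le88L^4+128\le216L^4$. There are at most $6L^4$ matrices $Z$, so
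\[
\|Yy\|^2\le3L^4\sum_Z\big(\|Zy\|^2+\|Z^\top y\|^2\big).
\]
Part (b) follows with $\Gamma=3L^4\Gamma_0$.

\emph{Part (c).} For a $4$-linear form $F$, let
\[
F[12|34]=\sum_{i,j}\lambda_i\lambda_jF(v_i,v_i,v_j,v_j),
\]
and define $F[13|24]$ and $F[14|23]$ by pairing the slots accordingly. For the forms of a tuple, such a contraction vanishes unless paired slots lie in the same block. The contribution of one tuple to the left side of (c) is
\begin{align}
(T-U-V)[12|34]+U[13|24]+V[14|23].\label{eq:contrib}
\end{align}

The numbers $U[12|34]$ and $V[12|34]$ vanish unless $b_1=b_2$ and $b_3=b_4$. In that case $U$ and $V$ both take the value $\|H_{b_1b_3}(v_i,v_j)\|^2$ at $(v_i,v_i,v_j,v_j)$. So both numbers are nonnegative.

Next, $(T-U)[13|24]=\ip{R^{13}}{R^{24}}[13|24]$ vanishes unless $b_1=b_3$ and $b_2=b_4$. Since the blocks are sorted, all four then equal some $b$, and the value is $\|\sum_i\lambda_iR_{bb}(v_i,v_i)\|^2\ge0$. The same argument gives $(T-V)[14|23]\ge0$. Therefore \eqref{eq:contrib} is at most
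\begin{align}
T[12|34]+T[13|24]+T[14|23].\label{eq:wick}
\end{align}
This expression does not depend on the order of the four blocks. Its sum over the $L^4$ ordered tuples is the same expression for $T_A$, namely $3\sum_l(a_l^\top Sa_l)^2$.

For the tuple $(0,0,0,0)$ we can say more. The matrix $N_{00}$ has trace $f(v_1)\le1\le s$, so $U=V=0$. Then \eqref{eq:contrib} equals $\lambda_1^2f(v_1)$, whereas \eqref{eq:wick} equals $3\lambda_1^2f(v_1)$. This saves $2\lambda_1^2f(v_1)$.

Finally, the correction contributes
\[
-2\sum_{i<d}\lambda_i\lambda_{i+1}\le-2\sum_{i\ge2}\lambda_i^2\le-2\sum_{i\ge2}\lambda_i^2f(v_i).
\]
Adding these bounds and comparing with \eqref{eq:val} proves (c).
\end{proof}

\section{Approximation Algorithm Using the Aligned Estimator}\label{sec:alg}
Fix $0<\varepsilon\le1/6$ and set
\[
J=\lceil72^2L^9/\varepsilon^2\rceil,\qquad D=8sJ+4.
\]
Let $\mathcal V$ be the space of functions on the unit sphere given by polynomials of degree at most $D$. A \emph{candidate} is a linear functional $\pE$ on $\mathcal V$ with $\pE1=1$. No positivity is assumed.

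Algorithm~\ref{alg} explores a tree of depth $J$. Each node $\nu$ carries a polynomial $p_\nu$, equal to $1$ at the root. Put
\[
\pi_\nu=\pE p_\nu,\qquad X_\nu=\pE[p_\nu\,xx^\top],
\]
so that $\tr X_\nu=\pi_\nu$. A node with $X_\nu\succeq0$ is \emph{live} if $\pi_\nu>0$ and \emph{dead} otherwise. A dead node has $X_\nu=0$ and is not expanded. At a live node of depth less than $J$, we apply Section~\ref{sec:est} to $S_\nu=X_\nu/\pi_\nu$ and obtain $p_\omega$, $Y_\omega$ and $\Gamma$. The children of $\nu$ carry the polynomials $p_\nu p_\omega$. We also define
\begin{align}
q_\nu(x)={}&3x^\top\Gamma x+\tr(S_\nu\Gamma)\nonumber\\
&-\sum_\omega p_\omega(x)\big(\|Y_\omega x\|^2+\tr(S_\nu Y_\omega^2)\big).\label{eq:test}
\end{align}

\begin{algorithm}[t]
\caption{Round-or-Cut$(\pE)$}\label{alg}
\textbf{Input}: a candidate $\pE$.\\
\textbf{Output}: a cut $h\in\mathcal V$ with $\pE h<0$, or a unit vector.\\
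If $\pE f<1-2\varepsilon$, return $h=f-(1-2\varepsilon)$.\\
\For{each node $\nu$, in order of increasing depth}{
If $z^\top X_\nu z<0$ for some $z$, return $h=p_\nu\ip zx^2$.\\
If $\pE[p_\nu(1-f)]<0$, return $h=p_\nu(1-f)$.\\
\If{$\nu$ is live and has depth less than $J$}{
Build the estimator for $S_\nu$ and the children of $\nu$.\\
If $\pE[p_\nu q_\nu]<0$, return $h=p_\nu q_\nu$.\\
Record the vectors \eqref{eq:cand} for $S_\nu$.
}}
Return the recorded vector with the largest $f$.
\end{algorithm}

Every polynomial tested in Algorithm~\ref{alg} has degree at most $D$. The next three lemmas show that its cuts are valid and that any vector it returns is good.

\begin{lemma}\label{lem:valid}
Under Assumption~\ref{asp}, every returned cut other than $f-(1-2\varepsilon)$ is nonnegative on the unit sphere.
\end{lemma}
\begin{proof}
Each $p_\nu$ is a product of probabilities, and $f\le1$. It remains to show $q_\nu\ge0$. Proposition~\ref{prop:est}(b) with $y=x$ gives $\E_x\|Yx\|^2\le2x^\top\Gamma x$. Averaging the same bound over $y=v_i$ with weights $\lambda_i$ gives $\E_x\tr(S_\nu Y^2)\le x^\top\Gamma x+\tr(S_\nu\Gamma)$. Add the two inequalities.
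\end{proof}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{asp}, suppose that Algorithm~\ref{alg} returns no cut. Let $\nu$ be a live node of depth less than $J$. For its live child with outcome $\omega$, let $S_\omega$ be the density matrix and let $\rho_\omega=\pE[p_\nu p_\omega]/\pi_\nu$. Then $\delta_\nu:=\Ent(S_\nu)-\sum_\omega\rho_\omega\Ent(S_\omega)$ is nonnegative, and
\[
\pE[p_\nu f]/\pi_\nu\le\val(S_\nu)+72L^4\sqrt{\delta_\nu}.
\]
\end{lemma}
\begin{proof}
Write $S=S_\nu$. Dead children contribute nothing to any sum below. Since $\sum_\omega p_\omega=1$, we have $\sum_\omega\rho_\omega=1$ and $\sum_\omega\rho_\omega S_\omega=S$.

We first recall a standard inequality. Let $S'$ and $S''$ be density matrices with eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,z_j)$. Following~\cite{NS}, consider the probability vectors $(\alpha_i\ip{u_i}{z_j}^2)_{ij}$ and $(\beta_j\ip{u_i}{z_j}^2)_{ij}$. Their Kullback--Leibler divergence is $\tr S'(\ln S'-\ln S'')$. The squared distance between their entrywise square roots is $\|\sqrt{S'}-\sqrt{S''}\|_F^2$, and it is at most the divergence. Apply this to $S_\omega$ and $S$, and average. With $\Delta_\omega=\sqrt{S_\omega}-\sqrt S$, we get
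\begin{align}
\sum_\omega\rho_\omega\|\Delta_\omega\|_F^2\le\delta_\nu.\label{eq:hell}
\end{align}

By Proposition~\ref{prop:est}(a), $f=\sum_\omega p_\omega\,x^\top Y_\omega x$ on the sphere. Hence
\begin{align}
\pE[p_\nu f]/\pi_\nu=\sum_\omega\rho_\omega\tr(S_\omega Y_\omega).\label{eq:true}
\end{align}
The entries of $M$ are quadratic forms, so
\[
\sum_\omega\rho_\omega Y_\omega=\pE[p_\nu M]/\pi_\nu=\sum_i\lambda_iM(v_i).
\]
Proposition~\ref{prop:est}(c) then gives
\begin{align}
\sum_\omega\rho_\omega\tr(SY_\omega)\le\val(S).\label{eq:frozen}
\end{align}
The test $\pE[p_\nu q_\nu]\ge0$ was passed. By \eqref{eq:test}, this says
\begin{align}
\sum_\omega\rho_\omega\big(\tr(S_\omega Y_\omega^2)+\tr(SY_\omega^2)\big)\le4\tr(S\Gamma).\label{eq:second}
\end{align}
The identity $S_\omega-S=\sqrt{S_\omega}\,\Delta_\omega+\Delta_\omega\sqrt S$ implies
\[
|\tr((S_\omega-S)Y_\omega)|^2\le2\|\Delta_\omega\|_F^2\big(\tr(S_\omega Y_\omega^2)+\tr(SY_\omega^2)\big).
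\]
By Cauchy--Schwarz, \eqref{eq:hell} and \eqref{eq:second},
\[
\sum_\omega\rho_\omega\tr((S_\omega-S)Y_\omega)\le\sqrt{8\delta_\nu\tr(S\Gamma)}\le72L^4\sqrt{\delta_\nu}.
\]
Combining this with \eqref{eq:true} and \eqref{eq:frozen} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:round}
Under Assumption~\ref{asp}, if Algorithm~\ref{alg} returns a vector $y$, then $f(y)\ge1-3\varepsilon$.
\end{lemma}
\begin{proof}
Let $\mathcal L_t$ be the set of live nodes at depth $t$. Then $\sum_{\nu\in\mathcal L_t}\pi_\nu=1$. The potential $\Phi_t=\sum_{\nu\in\mathcal L_t}\pi_\nu\Ent(S_\nu)$ lies in $[0,\ln d]$, and $\ln d\le L$. So for some $t<J$,
\[
\sum_{\nu\in\mathcal L_t}\pi_\nu\delta_\nu=\Phi_t-\Phi_{t+1}\le L/J.
\]
The polynomials of the nodes in $\mathcal L_t$ and of the dead nodes of depth at most $t$ sum to $1$. Every dead node passed the test on $p_\nu(1-f)$, so it satisfies $\pE[p_\nu f]\le\pi_\nu=0$. Also $\val(S_\nu)\le f(y)$ for $\nu\in\mathcal L_t$. By Lemma~\ref{lem:step} and concavity of the square root,
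\begin{align*}
1-2\varepsilon\le\pE f&\le\sum_{\nu\in\mathcal L_t}\pE[p_\nu f]\\
&\le f(y)+72L^4\sqrt{L/J}\le f(y)+\varepsilon.\qedhere
\end{align*}
\end{proof}

\begin{center}
\colorbox{gray!20}{\parbox{0.94\linewidth}{
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $A\in\R^{n\times d}$ and $0<\varepsilon\le1/6$, returns a unit vector $y$ with
\[
\|Ay\|_4\ge(1-\varepsilon)\|A\|_{2\to4}.
\]
With $r=\min\{n^{1/4},\sqrt d\}$, its running time is
\[
\mathrm{poly}(n,d)+\exp\!\big(O(\varepsilon^{-2}\,r\log^{10}(2r))\big).
\]
\end{theorem}}}
\end{center}

\begin{proof}
\emph{Reducing the size.} By Carath\'eodory's theorem for cones, $\sum_la_l^{\otimes4}=\sum_lt_la_l^{\otimes4}$ for some $t_l\ge0$, of which at most $d^4$ are nonzero. Gaussian elimination finds such weights in polynomial time. Replace the rows by the nonzero vectors $t_l^{1/4}a_l$, which leaves $f$ unchanged. Then restrict $x$ to the span of the rows. The new dimensions satisfy $d\le n\le r^8$, and $s\le\lceil r\rceil$. The case $d\le1$ is trivial, so assume $d\ge2$.

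\emph{Guessing the scale.} Let $\theta_0=\max_l\|a_l\|^4$, so that $\theta_0\le\max f\le n\theta_0$. For each $\theta=\theta_0(1-\varepsilon)^{-j}$ with $0\le j\le\lceil\varepsilon^{-1}\ln n\rceil$, run the procedure below on $\theta^{-1/4}A$. Abandon a run if it produces a constant cut or exceeds the iteration bound given below. Output the best vector found. For one value of $\theta$, the rescaled objective satisfies $1-\varepsilon\le\max f\le1$. We analyze that run, in which Assumption~\ref{asp} holds.

\emph{The ellipsoid method.} Compute a basis $1,\phi_1,\dots,\phi_m$ of $\mathcal V$ that is orthonormal for the uniform probability measure $\sigma$ on the sphere. Here $m\le(d+1)^D$. Identify a candidate with the point $(\pE\phi_j)_j\in\R^m$. The space $\mathcal V$ is rotation invariant, so $\sum_j\phi_j(x)^2=m$ for every unit $x$.

Let $\mathcal K\subset\R^m$ consist of the candidates given by probability measures $\mu$ on the sphere with $\int f\,d\mu\ge1-2\varepsilon$. It lies in the ball of radius $\sqrt m$ about the origin. It also contains a ball of radius $\varepsilon/\sqrt m$. Indeed, if $x^*$ maximizes $f$ and $\|c\|\le1/\sqrt m$, then
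\[
\mu=(1-\varepsilon)\delta_{x^*}+\varepsilon\Big(1+\sum_jc_j\phi_j\Big)\sigma
\]
is a probability measure. Its coordinates are $(1-\varepsilon)\phi_j(x^*)+\varepsilon c_j$, and $\int f\,d\mu\ge(1-\varepsilon)^2\ge1-2\varepsilon$.

Start from the ball of radius $\sqrt m$, and call Algorithm~\ref{alg} on the center of the current ellipsoid. By Lemma~\ref{lem:valid}, any returned cut separates the center from $\mathcal K$. The central-cut update~\cite{GLS} then gives an ellipsoid that still contains $\mathcal K$ and has at most $e^{-1/(2m+2)}$ times the previous volume. There can be at most $2m(m+1)\ln(m/\varepsilon)$ such updates. So Algorithm~\ref{alg} returns a vector $y$ after at most that many cuts. By Lemma~\ref{lem:round} and $\varepsilon\le1/6$,
\[
f(y)\ge1-3\varepsilon\ge(1-\varepsilon)^4\max f .
\]

\emph{Running time.} The tree has $n^{O(sJ)}$ nodes, and every polynomial has $n^{O(sJ)}$ coefficients. The basis, each call of Algorithm~\ref{alg} and the number of calls therefore all cost $n^{O(sJ)}$. We have $s=O(r)$, and both $L$ and $\ln n$ are $O(\log2r)$. This gives the stated bound.
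\end{proof}

\noindent\textbf{Source of the Improvement.} For the plain estimator, the terms of \eqref{eq:bilinear} with a single noisy argument can be of order $d/s$, as Proposition~\ref{prop:plain} shows. The second selection moves the directions responsible for this into the heads, which are estimated from the separate sketch $\hat w$. What remains is the term with two noisy arguments. It is divided by $s^2$, and the first selection makes it bounded on average once $s^2\ge\min\{\sqrt n,d\}$.

\section{Conclusion}
We gave a deterministic approximation scheme for the $2\to4$ norm whose exponent is $\widetilde O(\min\{n^{1/4},\sqrt d\})$ for fixed accuracy. This is the square root of the best previous exponent, and it matches the running time that~\cite{BKS17} achieved for best separable state. The result is asymptotic, and the algorithm is not intended for practical use. Our cuts depend on the candidate moments, so the proof does not bound the degree of the standard sum-of-squares hierarchy. Such a bound remains open, as do the optimality of the exponent $1/4$ and the corresponding exponent $1/q$ for $2\to q$ norms with even $q>4$.

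\end{document}
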